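# Faster Outlier Removal for Robust Covariance Estimation via Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of reweighting $N$ samples from a $d$-dimensional Gaussian, an $\epsilon$-fraction of them corrupted, so that the weighted empirical covariance is accurate in Frobenius norm. The fastest previous algorithms multiply the sample matrix by its transpose, and Cheng, Diakonikolas, Ge and Woodruff gave evidence that this is necessary when $N\approx d^2/\epsilon^2$.

We show that weights with near-optimal error can be computed from a random projection of the samples to $\tilde O(\epsilon\sqrt N)$ dimensions, however large $d$ is. With $m=\epsilon N$ outliers, the resulting algorithm takes time $\tilde O(Nd+m^2)$ without fast matrix multiplication. With fast matrix multiplication it takes nearly linear time whenever $N\le d^{1.77}/\epsilon^2$. We also prove that the dimension of the projection is optimal up to logarithmic factors.

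## 1 Introduction

Given $N$ independent samples from $\mathcal N(0,\Sigma)$ on $\mathbb R^d$, the empirical covariance has Frobenius error of order $\operatorname{tr}(\Sigma)/\sqrt N$. For well-conditioned $\Sigma$, this is small compared with $\|\Sigma\|_F$ as soon as $N\gg d$. We are interested in retaining this accuracy when some of the samples are adversarial.

**Definition 1.1 ($\epsilon$-Corruption).** Clean samples $X_1^\star,\dots,X_N^\star$ are drawn independently from $\mathcal N(0,\Sigma)$. An adversary who sees them, but not the algorithm's coins, replaces at most $m=\epsilon N$ of them by arbitrary points. The resulting set $X_1,\dots,X_N$ is called *$\epsilon$-corrupted*.

Polynomial-time estimators in this model go back to [DKK+16, LRV16]. The fastest ones [CDGW19, LY20] find weights in
$$\Delta_{N,\epsilon'}=\Big\{w\in\mathbb R^N:\ \textstyle\sum_i w_i=1,\ 0\le w_i\le \frac1{(1-\epsilon')N}\Big\},\qquad \epsilon'=O(\epsilon),$$
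for which $\Sigma_w=\sum_i w_iX_iX_i^\top$ is close to $\Sigma$. The weights are useful on their own. They tell us which samples to discount, and they let us multiply $\Sigma_w$ by a vector in linear time.

Let $T(N,d)$ be the time needed to multiply a $d\times N$ matrix by an $N\times d$ matrix. Each iteration of these algorithms costs $T(N,d)$. Cheng, Diakonikolas, Ge and Woodruff [CDGW19] gave two kinds of evidence that this is hard to avoid when $\epsilon$ is constant and $N\approx d^2$. They proved that oblivious sketches of the sample matrix cannot speed up the empirical covariance. They also showed that merely finding the weights solves a matrix problem that they conjectured to be hard.

Their sketches reduce the number of samples. Reducing the *dimension* is useless for estimating $\Sigma$, since most of $\Sigma$ is lost. For finding weights, however, this objection does not apply, which suggests the following question:

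> *How many dimensions of the data must we look at in order to remove the outliers?*

We show that the answer is $\min(d,\epsilon\sqrt N)$, up to logarithmic factors. Thus $N\approx d^2/\epsilon^2$ is exactly where dimension reduction stops helping. For $d\le N\le d^{2-\Omega(1)}/\epsilon^2$, the only matrix products needed to remove the outliers are polynomially smaller than the one defining the empirical covariance.

### 1.1 Our Results

Throughout, $\Sigma\ne0$ is unknown, $m=\epsilon N$ is a positive integer, and $\epsilon<\epsilon_0$ for a small universal constant $\epsilon_0$. The notation $\tilde O(\cdot)$ hides factors polylogarithmic in $N$ and $d$.

**Theorem 1.2 (Finding Good Weights).** *Let $k_0=\lceil\min(d,\epsilon\sqrt N)\rceil$. Given an $\epsilon$-corrupted set of $N$ samples from $\mathcal N(0,\Sigma)$, one can compute in time $\tilde O(Nd+T(N,k_0))$ weights $w\in\Delta_{N,2\epsilon}$ such that, with probability at least $0.99$,*
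$$\|\Sigma_w-\Sigma\|_F\le O\Big(\frac{\operatorname{tr}\Sigma}{\sqrt N}+\epsilon\log(1/\epsilon)\|\Sigma\|_2\Big).$$

The first term is the error of the empirical covariance on clean data. The second is the error of the additive algorithm of [CDGW19]. So the projection costs only a constant factor in accuracy.

Schoolbook multiplication gives running time $\tilde O(Nd+m^2)$. The best known rectangular multiplication (Lemma 2.1) gives $\tilde O(Nd)+Nk_0^{9/8+o(1)}\operatorname{polylog}(Nd)$, which is $\tilde O(Nd)$ whenever $N\le d^{1.77}/\epsilon^2$. The table lists the exponent of $d$ in the running time for constant $\epsilon$.

| $N$ | Input size | $T(N,d)$: schoolbook / fast | Theorem 1.2: schoolbook / fast |
|---|---|---|---|
| $d$ | 2 | 3 / 2.25 | 2 / 2 |
| $d^{1.5}$ | 2.5 | 3.5 / 2.67 | 3 / 2.5 |
| $d^{1.75}$ | 2.75 | 3.75 / 2.90 | 3.5 / 2.75 |

If the matrix $\Sigma_w$ is wanted explicitly, one more product suffices. In particular, with schoolbook multiplication, $N\le\operatorname{poly}(d)$ and $\epsilon^2N\le d^{2-\Omega(1)}$, robust covariance estimation costs $1+o(1)$ times as much as the empirical covariance.

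Theorem 1.2 follows from a tradeoff that holds for a range of projection dimensions. Let $\Sigma^\star=\frac1N\sum_iX_i^\star X_i^{\star\top}$.

**Theorem 1.3 (Dimension Reduction).** *Let $k$ be an integer with $\log N\le k\le c\sqrt N$, where $c>0$ is a universal constant. Algorithm 1 runs in time $\tilde O(Nd+T(N,k))$ and, with high probability, outputs $w\in\Delta_{N,2\epsilon}$ with*
$$\|\Sigma_w-\Sigma^\star\|_F\le O(1)\Big(\|\Sigma\|_2+\frac{\operatorname{tr}\Sigma}{k}\Big)\Big(\epsilon\log(1/\epsilon)+\sqrt{\epsilon k/\sqrt N}\Big).$$
*It can be implemented so that it sees each sample only through one oblivious linear map with $O(k\log^2N)$ rows.*

No algorithm can make do with substantially fewer rows, whatever its running time.

**Theorem 1.4 (Lower Bound on the Dimension).** *There are universal constants $c',C>0$ for which the following holds when $m\ge C$. Suppose an algorithm draws $S\in\mathbb R^{k\times d}$ independently of the input, and computes $w\in\Delta_{N,2\epsilon}$ from $S$ and $SX_1,\dots,SX_N$. Then for $\Sigma=I$ there is an adversary such that, with probability at least $2/3$,*
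$$\|\Sigma_w-I\|_F\ge c'\,\epsilon d/k-C\big(\epsilon\log(1/\epsilon)+1/\sqrt N\big).$$
*Hence the error of Theorem 1.2 requires $k=\Omega\big(\min(\epsilon\sqrt N,\ d/\log(1/\epsilon))\big)$.*

Our guarantees are additive. For constant $\epsilon$ and $N\le d^{2-\Omega(1)}$, statistical query lower bounds indicate that efficient multiplicative guarantees are impossible [DKS17]. We neither prove nor refute the conjecture of [CDGW19], which concerns the case $k_0\approx d$.

### 1.2 Our Approach and Techniques

The algorithm projects the samples to about $k$ dimensions, runs an outlier filter there, and repeats with a fresh projection. The main issue is why weights that work in the projections also work in $\mathbb R^d$.

**From the Sketches to the Original Space.** Let $Z_i=X_iX_i^\top-\Sigma$. We must bound the weighted sum of the $Z_i$ over the surviving outliers. A sketch preserves the norm of one fixed sum, but the survivors depend on the sketch. A union bound does not help: there are $2^m$ sets of survivors, while even a Gaussian sketch distorts a fixed rank-one matrix with probability $e^{-O(k)}$, and $k\approx m/\sqrt N$.

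We use a peeling argument instead. Before the next sketches are drawn, we choose a maximal disjoint family of *clusters*: sets of outliers that have a large second moment in some direction. The remaining outliers have light tails in every direction, so they are harmless whatever the filter does. The clusters are fixed before the sketches, so they are visible in them, and the filter must remove half the weight of each. We then repeat the argument inside the union of the clusters. The errors form a geometric series, so no logarithm is lost.

**Filtering in the Sketched Space.** This argument needs more from the filter than a good covariance estimate. It needs the surviving outliers to have a small second moment after being lifted to matrices. We obtain this by comparing the empirical fourth moments with the Gaussian fourth moments of the current covariance estimate.

**The Lower Bound.** We draw the outliers from a Gaussian with extra variance on a random subspace of dimension about $\min(k^2,d/2)$. Its covariance is at distance $\Omega(d/k)$ from the identity, yet a $k$-dimensional projection barely distinguishes it from $\mathcal N(0,I)$. This extends the instance of [CDGW19, Section 6.2], which uses dimension $d/2$.

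### 1.3 Related and Prior Work

The closest works are [CDGW19], with running time $\tilde O(T(N,d))/\operatorname{poly}(\epsilon)$ for additive error, and [LY20], with running time $\tilde O(T(N,d)\log\kappa)$ for condition number $\kappa$. Both are stated for $N\gtrsim d^2/\epsilon^2$. Both use the Johnson–Lindenstrauss lemma to approximate outlier scores, but they keep the samples in dimension $d$. The estimator of [DHK25] uses few samples, and addresses spectral error when $\epsilon=o(1/\sqrt d)$. Dimension reduction has also been used in Byzantine-robust aggregation of vectors [SH21, SAB26]. We know of no earlier guarantee for a $d$-dimensional covariance from weights computed in a low-dimensional sketch.

Our low-dimensional filter is built from known ideas: the filtering method of [DKK+16], the randomized scores of [DHL19], the Schatten-norm potentials of [JLT20, DKPP22], and the implicit tensor computations of [CDGW19]. The sketch is a fast Johnson–Lindenstrauss transform [AC09], with a stable-rank bound in the spirit of [CNW16]. Exhausting a maximal family of disjoint bad sets to obtain a weak-type bound is the device behind Nikishin's factorization theorem [Nik70]. The new step is to interleave this device with the filter (Lemma 3.3).

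## 2 Preliminaries

**Basic Notation.** We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$. A *unit matrix* is a symmetric matrix of Frobenius norm one. "With high probability" means with probability $1-N^{-\Omega(1)}$. Note that $N\ge1/\epsilon_0$ is large. For $k$ as in Theorem 1.3, set
$$L=\log(1/\epsilon),\qquad \lambda=\epsilon L^2+\frac{k}{\sqrt N},\qquad s=\|\Sigma\|_2+\frac{\operatorname{tr}\Sigma}{k}.$$
The error claimed in Theorem 1.3 is $O(s\sqrt{\epsilon\lambda})$. We have $\epsilon\le\lambda$, and $\lambda$ is below any desired constant if $c$ and $\epsilon_0$ are small. Since $\sqrt\lambda\ge k/\sqrt N$,
$$s\sqrt\lambda\ \ge\ (\operatorname{tr}\Sigma+k\|\Sigma\|_2)/\sqrt N. \tag{1}$$

**Safe Weights.** Let $G$ and $B$ index the unchanged and the replaced samples, and write $w(F)=\sum_{i\in F}w_i$. A vector $w\in[0,1/N]^N$ is *safe* if
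$$\sum_{i\in G}(1/N-w_i)\le\sum_{i\in B}(1/N-w_i).$$
Safe weights satisfy $w(G)\ge1-2\epsilon$, so $w/\|w\|_1\in\Delta_{N,2\epsilon}$. They stay safe under any decrease that takes at least as much weight from $B$ as from $G$. For safe $w$, put $u_i=1/N-w_i\mathbf 1[i\in G]$. Then for every function $f$,
$$\sum_{i\in G}w_if(X_i)=\frac1N\sum_{i}f(X_i^\star)-\sum_iu_if(X_i^\star), \tag{2}$$
and $u$ is a convex combination of vectors $\frac1N\mathbf 1_F$ with $|F|\le2m$.

**Rectangular Matrix Multiplication.** We count arithmetic operations. As usual, $T(N,k)$ also bounds, up to a constant, the cost of multiplying a $k\times k$ matrix by a $k\times N$ matrix.

**Lemma 2.1 ([Uzn26], building on [Ope26]).** *For fixed $a\ge1/2$, $T(n^a,n)\le n^{1+a+1/(4a)+o(1)}$. Taking $a=2$ and splitting into blocks, $T(N,k)\le Nk^{9/8+o(1)}$ for $k^2\le N$.*

The older bound $T(n^2,n)=O(n^{3.26})$ of [LG12] would give nearly linear time for $N\le d^{1.58}/\epsilon^2$.

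**Concentration.** The next two lemmas are proved in Appendix A.

**Lemma 2.2.** *With high probability, $\|\Sigma^\star-\Sigma\|_F=O\big((\operatorname{tr}\Sigma+\sqrt{\log N}\,\|\Sigma\|_2)/\sqrt N\big)$, and for all $F\subseteq[N]$ with $|F|\le2m$,*
$$\Big\|\frac1N\sum_{i\in F}(X_i^\star X_i^{\star\top}-\Sigma)\Big\|_F=O\big(\sqrt{\epsilon/N}\operatorname{tr}\Sigma+\epsilon L\|\Sigma\|_2\big).$$

**Lemma 2.3.** *Let $Y_1,\dots,Y_N$ be an $\epsilon$-corrupted set of samples from $\mathcal N(0,\Gamma)$ on $\mathbb R^{2k}$. Put $V_i=Y_iY_i^\top-\Gamma$ and $\sigma=\|\Gamma\|_2$. On a high-probability event that depends only on the clean samples, the following hold for all safe $v$, all unit matrices $A$, and all $F\subseteq G$ with $|F|\le m$:*

- *(a)* $\big\|\sum_{i\in G}v_iV_i\big\|_F=O(\lambda\sigma)$;
- *(b)* $\big|\sum_{i\in G}v_i\langle V_i,A\rangle^2-2\operatorname{tr}(A\Gamma A\Gamma)\big|=O(\lambda\sigma^2)$;
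- *(c)* $\frac1N\sum_{i\in F}\langle V_i,A\rangle^2=O(\lambda\sigma^2)$.

## 3 Finding Good Weights from Sketches

In this section we give the algorithm, state three lemmas, and derive Theorems 1.2 and 1.3 from them.

> **Algorithm 1: Outlier Removal from Sketches**
>
> **Input:** an $\epsilon$-corrupted set $X_1,\dots,X_N$ and an integer $k$.
>
> 1. Let $\mu$ be the median of the values $\|X_i\|_2^2$. Set $w_i^0=1/N$ if $\|X_i\|_2^2\le N\mu$, and $w^0_i=0$ otherwise.
> 2. For $j=1$ to $J=O(\log^2N)$:
>    - Draw a fresh sketch $S_j\in\mathbb R^{2k\times d}$ using Lemma 3.1.
>    - Compute $w^j$ by applying Lemma 3.2 to the points $S_jX_i$, the weights $w^{j-1}$, and $\xi=\mu^2/N$.
> 3. **Return** $w^J/\|w^J\|_1$.

We need very little from the sketch: with constant probability, it must not shrink a given inner product.

**Lemma 3.1 (Sketching Quadratic Tests).** *There are universal constants $p,C_1>0$ and a random matrix $S\in\mathbb R^{2k\times d}$, whose law depends only on $k$ and $d$, with the following properties. We have $\|S\|_2\le\operatorname{poly}(N,d)$, and $S$ can be applied to $N$ vectors in time $\tilde O(Nd+T(N,k))$. For each unit matrix $A$ there is a symmetric matrix $A_S$, determined by $A$ and $S$, such that for each symmetric $Z$, with probability at least $p$,*
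$$\|S\Sigma S^\top\|_2\le C_1s,\qquad \|A_S\|_F\le C_1,\qquad |\langle SZS^\top,A_S\rangle|\ge\tfrac12|\langle Z,A\rangle|.$$

**Lemma 3.2 (Filtering in Low Dimension).** *Suppose $Y_1,\dots,Y_N\in\mathbb R^{2k}$ satisfy (a)–(c) of Lemma 2.3. Let $w$ be safe, let $R=\max_{w_i>0}\|Y_i\|_2^2$, and let $\xi>0$ satisfy $R^2/\xi\le\operatorname{poly}(N,d)$. Without knowing $\Gamma$, one can compute in time $\tilde O(T(N,k))$ weights $0\le w'\le w$ that, with high probability, are safe and satisfy*
$$\sum_{i\in B}w_i'\langle V_i,A\rangle^2=O(\lambda\sigma^2+\xi)\quad\text{for all unit matrices }A.$$

The third lemma carries this guarantee back to the original space. It makes no assumption about the points or about how the filter works.

**Lemma 3.3 (Peeling).** *Let $(z_i)_{i\in B}$, $|B|\le N$, be fixed vectors in a Euclidean space. Let a random variable $S$ determine a linear map $\mathcal L_S$ into another Euclidean space and, for each unit vector $a$, a vector $a_S$ of norm at most $1$ in that space. Assume that*
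$$\Pr\big[\,|\langle\mathcal L_Sz,a_S\rangle|\ge|\langle z,a\rangle|\,\big]\ge p\quad\text{for all $z$ and all unit $a$.} \tag{3}$$
*Let $J=\lceil2\log_2N\rceil\cdot\lceil24p^{-1}\log N\rceil$, and let $S_1,\dots,S_J$ be independent copies of $S$. Let $w^0\ge\dots\ge w^J\ge0$ be random weights with $w^0(B)\le\epsilon$, such that $(w^0,\dots,w^j)$ is independent of $(S_{j+1},\dots,S_J)$ for each $j$. Fix $\Lambda>0$. With probability at least $1-1/N$, the following implication holds. If*
$$\sum_{i\in B}w_i^j\langle\mathcal L_{S_j}z_i,a'\rangle^2\le\Lambda\quad\text{for all $j\ge 1$ and all unit $a'$,} \tag{4}$$
*then*
$$\Big\|\sum_{i\in B}w_i^Jz_i\Big\|\le14\sqrt{\epsilon\Lambda/p}+\frac{\epsilon}{N^2}\max_{i\in B}\|z_i\|.$$

Lemmas 3.1 and 3.3 are proved in Section 4, and Lemma 3.2 in Section 5.

**Proof of Theorem 1.3.** We begin with Step 1. For $X\sim\mathcal N(0,\Sigma)$, write $\|X\|_2^2=\sum_j\gamma_jg_j^2$, where the $\gamma_j$ are the eigenvalues of $\Sigma$ and the $g_j$ are standard Gaussians. Markov's inequality gives $\Pr[\|X\|_2^2>4\operatorname{tr}\Sigma]\le1/4$. Applied to $\sum_j\gamma_j\mathbf 1[|g_j|<0.1]$, it also gives $\Pr[\|X\|_2^2<\operatorname{tr}\Sigma/200]\le1/4$. So with high probability $\mu=\Theta(\operatorname{tr}\Sigma)$, and by Gaussian concentration no clean sample has squared norm above $N\mu$.

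Thus $w^0$ is safe, and the matrices $Z_i=X_iX_i^\top-\Sigma$ satisfy $\|Z_i\|_F=O(N\operatorname{tr}\Sigma)$ on its support. By (1), $\xi=O(\lambda s^2)$. In every round $R\le\|S_j\|_2^2N\mu$, so $R^2/\xi\le\operatorname{poly}(N,d)$.

Given $S_j$, the vectors $S_jX_i^\star$ are independent Gaussians with covariance $S_j\Sigma S_j^\top$. By Lemmas 2.3 and 3.2 and a union bound, with high probability every $w^j$ is safe and
$$\sum_{i\in B}w_i^j\langle S_jZ_iS_j^\top,A'\rangle^2=O\big(\lambda\|S_j\Sigma S_j^\top\|_2^2+\lambda s^2\big)\quad\text{for all unit }A'. \tag{5}$$

Now condition on the input, and apply Lemma 3.3 to the $Z_i$ of the outliers that survive Step 1. Define $\mathcal L_SZ=2C_1SZS^\top$ if $\|S\Sigma S^\top\|_2\le C_1s$, and $\mathcal L_S=0$ otherwise. To a unit matrix $A$ associate $A_S/C_1$ if $\|A_S\|_F\le C_1$, and $0$ otherwise. Lemma 3.1 gives (3), and (5) gives (4) with a deterministic $\Lambda=O(\lambda s^2)$. Hence, with high probability,
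$$\Big\|\sum_{i\in B}w_i^JZ_i\Big\|_F=O\big(s\sqrt{\epsilon\lambda}+\epsilon\operatorname{tr}\Sigma/N\big)=O(s\sqrt{\epsilon\lambda}).$$

Let $w$ be the output and $Z_i^\star=X_i^\star X_i^{\star\top}-\Sigma$. By (2),
$$\|w^J\|_1(\Sigma_w-\Sigma^\star)=(1-\|w^J\|_1)(\Sigma^\star-\Sigma)-\sum_iu_iZ_i^\star+\sum_{i\in B}w_i^JZ_i.$$
Since $1-2\epsilon\le\|w^J\|_1\le1$, Lemma 2.2 and (1) bound the first two terms by $O(s\sqrt{\epsilon\lambda})$. This proves the error bound.

Each of the $O(\log^2N)$ rounds takes time $\tilde O(Nd+T(N,k))$. Finally, the analysis of Step 1 needs the norms only up to a factor of $2$. A Gaussian sketch with $O(\log N)$ further rows provides these with high probability. ∎

**Proof of Theorem 1.2.** Use Theorem 1.3 with $k=\lceil\max\{\log N,\min(d,\epsilon L\sqrt N)\}\rceil$. Then $k\le c\sqrt N$ when $\epsilon_0$ is small. Also $k=O(k_0\log N)$, so $T(N,k)=\tilde O(T(N,k_0))$.

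We have $k/\sqrt N\le\epsilon L+2\log N/\sqrt N$. If $\epsilon\ge N^{-1/2}$ then $\log N/\sqrt N\le2\epsilon L$, and otherwise $\log N\le2L$. In both cases $\sqrt{\epsilon\lambda}=O(\epsilon L+1/\sqrt N)$, which bounds $\|\Sigma\|_2\sqrt{\epsilon\lambda}$ as required.

It remains to bound $(\operatorname{tr}\Sigma/k)\sqrt{\epsilon\lambda}$. If $k\ge d$, it is at most the previous term. Otherwise $k\ge\epsilon L\sqrt N$, so $\sqrt{\epsilon\lambda}\le2k/\sqrt N$ and the term is at most $2\operatorname{tr}\Sigma/\sqrt N$. We finish by applying Markov's inequality to $\mathbb E\|\Sigma^\star-\Sigma\|_F^2\le2(\operatorname{tr}\Sigma)^2/N$. ∎

## 4 From the Sketches to the Original Space

### 4.1 The Peeling Argument

**Proof of Lemma 3.3.** Group the rounds into $J_1=\lceil2\log_2N\rceil$ phases of $J_2=\lceil24p^{-1}\log N\rceil$ rounds each. Let $v^h$ be the weights after phase $h$, with $v^0=w^0$. For each nonempty $F\subseteq B$, let
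$$r_F=\max_{\|a\|=1}\ \min_{i\in F}|\langle z_i,a\rangle|,$$
and fix a maximizer $a^F$.

We define sets $B=B_0\supseteq B_1\supseteq\cdots$, which are used only in the analysis. At the start of phase $h$, call $F\subseteq B_{h-1}$ a *cluster* if
$$r_F^2\,v^{h-1}(F)\ge4\Lambda/p.$$
Choose a maximal family of disjoint clusters by some fixed rule. Let $B_h$ be their union, and let $U_h=B_{h-1}\setminus B_h$.

*Each cluster loses half its weight.* Say that a point $i$ of a chosen cluster $F$ is *exposed* in round $j$ if $|\langle\mathcal L_{S_j}z_i,(a^F)_{S_j}\rangle|\ge r_F$. The clusters are independent of the sketches of phase $h$. By (3) and a Chernoff bound, $i$ is exposed in at least $pJ_2/2$ rounds of this phase, except with probability $e^{-pJ_2/8}\le N^{-3}$. With probability at least $1-1/N$, this holds for all such points in all phases. Assume this event and (4).

Sum (4) over the rounds of phase $h$, using the test vectors $(a^F)_{S_j}$. Since $w^j\ge v^h$ in these rounds,
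$$\frac{pJ_2}{2}\,r_F^2\,v^h(F)\le J_2\Lambda.$$
Therefore $v^h(F)\le v^{h-1}(F)/2$. Summing over the clusters and inducting on $h$ gives
$$v^h(B_h)\le2^{-h}\epsilon. \tag{6}$$

*The points outside the clusters are harmless.* By maximality, $U_h$ contains no cluster. So for every unit $a$ and every $r>0$, the set $\{i\in U_h:|\langle z_i,a\rangle|\ge r\}$ has $v^{h-1}$-weight at most $4\Lambda/(pr^2)$. By (6), its weight is also at most $2^{1-h}\epsilon$. Since $w^J\le v^{h-1}$,
$$\sum_{i\in U_h}w_i^J|\langle z_i,a\rangle|\le\int_0^\infty\min\Big(2^{1-h}\epsilon,\frac{4\Lambda}{pr^2}\Big)dr=4\sqrt{2^{1-h}\epsilon\Lambda/p}.$$
These bounds sum over $h$ to at most $14\sqrt{\epsilon\Lambda/p}$. The sets $U_1,\dots,U_{J_1}$ cover all of $B$ except $B_{J_1}$, whose final weight is at most $\epsilon/N^2$ by (6). Taking the supremum over $a$ completes the proof. ∎

### 4.2 Constructing the Sketch

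**Proof of Lemma 3.1.** Pad with zeros so that $d$ is a power of two, and let $k'=k\lceil\log(2d)\rceil^2$. Let $H$ be the $d\times d$ Walsh–Hadamard matrix with entries $\pm1$. Independently, let $D$ be a diagonal matrix of random signs, let $Q$ select $k'$ independent uniform rows, and let $\Xi$ be a $k\times k'$ matrix of random signs. Put
$$\Phi=QHD/\sqrt{k'},\qquad P=\Xi\Phi/\sqrt k.$$
For every fixed $Q$ we have $\mathbb E_{\Xi,D}[P^\top P]=\mathbb E_D[\Phi^\top\Phi]=I$. Take independent copies $P_1,P_2$ of $P$, and define
$$S=\begin{pmatrix}P_1\\P_2\end{pmatrix},\qquad A_S=\frac12\begin{pmatrix}0&P_1AP_2^\top\\P_2AP_1^\top&0\end{pmatrix}.$$
Then $\|S\|_F^2\le2dk'$. Applying $S$ takes $2N$ fast Hadamard transforms and $2k'/k$ products of cost $O(T(N,k))$.

Condition on the two row selections. The variable
$$f=\langle SZS^\top,A_S\rangle=\operatorname{tr}(P_2^\top P_2\,Z\,P_1^\top P_1\,A)$$
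is a polynomial of degree at most $8$ in independent signs, and its mean is $\langle Z,A\rangle$. Bonami's inequality gives $\mathbb Ef^4\le9^8(\mathbb Ef^2)^2$. By the Paley–Zygmund inequality, $f^2\ge\frac14\mathbb Ef^2\ge\frac14\langle Z,A\rangle^2$ with probability at least $3p$, where $p=\frac3{16}9^{-8}$.

We have $\mathbb E\|A_S\|_F^2=1/2$, and we show next that $\mathbb E\|S\Sigma S^\top\|_2=O(s)$. By Markov's inequality, each of the first two conditions of the lemma then fails with probability at most $p$ when $C_1$ is large, which finishes the proof.

Let $\Sigma'=\Phi\Sigma\Phi^\top$, so that $\mathbb E\operatorname{tr}\Sigma'=\operatorname{tr}\Sigma$. Chevet's inequality, which passes from Gaussians to signs by Jensen's inequality, gives
$$\mathbb E_\Xi\|P\Sigma P^\top\|_2=O(\|\Sigma'\|_2+\operatorname{tr}\Sigma'/k).$$
Moreover $\|\Sigma'\|_2=\|\frac1{k'}\sum_jy_jy_j^\top\|_2$, where $y_j=\Sigma^{1/2}Dh_j$ and the $h_j$ are the selected rows of $H$. Given $D$, the $y_j$ are independent with second moment $\Sigma$. The matrix Chernoff bound [Tro15, Theorem 5.1.1] yields
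$$\mathbb E_Q\|\Sigma'\|_2=O\Big(\|\Sigma\|_2+\frac{\log(2d)}{k'}\max_h\|\Sigma^{1/2}Dh\|_2^2\Big),$$
where $h$ ranges over the rows of $H$. Each $Dh$ is a uniform sign vector, so by Khintchine's inequality the maximum has expectation $O(\log(2d)\operatorname{tr}\Sigma)$. Thus $\mathbb E\|\Sigma'\|_2=O(s)$, and $\mathbb E\|S\Sigma S^\top\|_2\le2\,\mathbb E\|P\Sigma P^\top\|_2=O(s)$. ∎

## 5 Filtering in the Sketched Space

In this section we prove Lemma 3.2. We work in the space of symmetric $2k\times2k$ matrices, which has dimension $n=k(2k+1)$. Write $V\otimes V$ for the operator $A\mapsto\langle V,A\rangle V$. Our goal is to reduce the norm of
$$\mathcal B_v=\sum_{i\in B}v_i\,V_i\otimes V_i,$$
which the algorithm cannot observe. Algorithm 2 keeps an upper bound $b$ on this norm and halves it in each epoch. Let $K$ be a large constant, $\ell=\lceil5\log n\rceil$, and $q=2\ell+1$, so that $n^{1/q}\le1.2$.

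> **Algorithm 2: Low-Dimensional Filter**
>
> Start with $v=w$ and $b=R^2$, and repeat the following epoch.
>
> 1. Compute $\hat\Gamma=\sum_iv_iY_iY_i^\top/\|v\|_1$ and a number $\hat\sigma\in[\|\hat\Gamma\|_2,2\|\hat\Gamma\|_2]$. If $b\le K\lambda\hat\sigma^2+\xi$, **return** $v$.
> 2. For this epoch, fix $\hat\Gamma$, $\theta=b/100$ and $\hat V_i=Y_iY_i^\top-\hat\Gamma$. Define
> $$\mathcal M_v(A)=\sum_iv_i\langle\hat V_i,A\rangle\hat V_i-2\hat\Gamma A\hat\Gamma+\theta A.$$
> 3. Repeat $q$ times:
>    - For $\rho=\mathcal M_v^{2\ell}/\operatorname{tr}\mathcal M_v^{2\ell}$, compute scores with $\langle\hat V_i,\rho\hat V_i\rangle\le\tau_i\le2\langle\hat V_i,\rho\hat V_i\rangle$. Let $F=\{i:\tau_i>\theta/\epsilon\}$.
>    - If $\sum_{i\in F}v_i\tau_i>2\theta$, find the least $t$ with $\sum_{i\in F:\,\tau_i\le t}v_i\tau_i>2\theta$, and set $v_i\leftarrow v_i\max(1-\tau_i/t,0)$ for $i\in F$.
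> 4. Set $b\leftarrow b/2$.

**Proof of Lemma 3.2.** We show by induction that each epoch starts with $v$ safe and $\|\mathcal B_v\|_2\le b$. Implicit constants in this proof do not depend on $K$.

*The first epoch.* We have $w(G)\Gamma=\sum_Gw_iY_iY_i^\top-\sum_Gw_iV_i$. Since $\lambda$ is small, (a) gives $\|\Gamma\|_F\le2R$. Hence $\|\mathcal B_w\|_2\le9\epsilon R^2\le R^2$.

*The stopping rule.* Suppose the invariant holds, and let $E=\hat\Gamma-\Gamma$. By (a) and Cauchy–Schwarz on $B$,
$$\|E\|_F=O(\lambda\sigma+\sqrt{\epsilon b}). \tag{7}$$
As $\lambda$ is small, this gives both $\hat\sigma^2=O(\sigma^2+\epsilon b)$ and $\sigma^2=O(\hat\sigma^2+\epsilon b)$.

If the algorithm returns, then $b\le O(K\lambda\sigma^2+K\epsilon b)+\xi$. When $\epsilon_0$ is small in terms of $K$, it follows that $b=O(K\lambda\sigma^2+\xi)$, as required. Otherwise $\lambda\sigma^2=O(\eta b)$, where $\eta=1/K+\epsilon$. By (7) and $\epsilon\le\lambda$, we then have
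$$\|E\|_F^2=O(\eta b),\qquad \sigma\|E\|_F=O(\sqrt\eta\,b).$$

*The operator $\mathcal M_v$ approximates $\mathcal B_v$.* Let $v$ be any safe vector that is at most the weights at the start of the epoch. We claim that for every unit matrix $A$,
$$\Big|\sum_{i\in G}v_i\langle\hat V_i,A\rangle^2-2\operatorname{tr}(A\hat\Gamma A\hat\Gamma)\Big|<\theta/2, \tag{8}$$
$$\Big|\sum_{i\in B}v_i\langle\hat V_i,A\rangle^2-\langle A,\mathcal B_vA\rangle\Big|<\theta/2, \tag{9}$$
$$\frac1N\sum_{i\in F'}\langle\hat V_i,A\rangle^2<\theta/2\quad\text{for all }F'\subseteq G\text{ with }|F'|\le m. \tag{10}$$
To see this, substitute $\hat V_i=V_i-E$ and $\hat\Gamma=\Gamma+E$, and expand.

- By (a) and (b), the left side of (8) is $O(\lambda\sigma^2+\sigma\|E\|_F+\|E\|_F^2)$.
- By Cauchy–Schwarz, the left side of (9) is at most $2\sqrt b\,\|E\|_F+\|E\|_F^2$.
- By (c), the left side of (10) is $O(\lambda\sigma^2+\|E\|_F^2)$.

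All three are $O(\sqrt\eta\,b)$, so the claim holds if we choose $K$ large and then $\epsilon_0$ small. From (8) and (9),
$$\mathcal B_v\prec\mathcal M_v\preceq\mathcal B_v+2\theta I,\qquad \mathcal M_v\preceq\sum_{i\in B}v_i\,\hat V_i\otimes\hat V_i+2\theta I. \tag{11}$$

*One update.* Let an iteration of Step 3 take a safe $v$ to $v'$. By (11), $\rho$ is positive semidefinite with trace one. Averaging (10) over its eigenvectors gives $\frac1N\sum_{i\in F'}\tau_i\le\theta$ for all $F'\subseteq G$ with $|F'|\le m$. Any $m$ points of $F\cap G$ would violate this. So $|F\cap G|<m$, and $\sum_{i\in F\cap G}v_i\tau_i\le\theta$.

If the weights change, more than $2\theta/t$ weight is removed in total, and at most $\theta/t$ of it comes from $G$. Thus $v'$ is safe. Whether or not they change, $\sum_{i\in F}v_i'\tau_i\le2\theta$: in the first case all points of $F$ with $\tau_i\ge t$ get weight zero, and $t$ is minimal. The outliers outside $F$ contribute at most $\epsilon\cdot\theta/\epsilon$, so $\sum_{i\in B}v_i'\tau_i\le3\theta$. By (11),
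$$\operatorname{tr}(\rho\,\mathcal M_{v'})\le5\theta. \tag{12}$$

*Progress.* We have $0\preceq\mathcal M_{v'}\preceq\mathcal M_v$. If $A$ is a unit eigenvector of $\mathcal M_{v'}$ with eigenvalue $\gamma$, Jensen's inequality gives $\langle A,\mathcal M_v^{2\ell}A\rangle\ge\langle A,\mathcal M_vA\rangle^{2\ell}\ge\gamma^{2\ell}$. Multiply by $\gamma$ and sum over an eigenbasis, then apply (12) and Hölder's inequality. Writing $\|\cdot\|_{S_q}$ for the Schatten $q$-norm, we get
$$\|\mathcal M_{v'}\|_{S_q}^q\le\operatorname{tr}(\mathcal M_v^{2\ell}\mathcal M_{v'})\le5\theta\operatorname{tr}\mathcal M_v^{2\ell}\le6\theta\,\|\mathcal M_v\|_{S_q}^{q-1}.$$
So while $\|\mathcal M_v\|_{S_q}>b/2=50\theta$, each iteration divides its $q$-th power by at least $8$. This norm starts below $1.2(b+2\theta)<2b$ and never increases. After $q$ iterations it is therefore at most $b/2$. By (11), $\|\mathcal B_v\|_2\le b/2$, which restores the invariant.

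*Running time.* There are $O(\log(Nd))$ epochs. We take $\hat\sigma=(\operatorname{tr}\hat\Gamma^{j})^{1/j}$ with $j=\lceil\log_2(2k)\rceil$. Let $Y$ be the $2k\times N$ sample matrix. To apply $\mathcal M_v$ to $A$, we obtain all the values $Y_i^\top AY_i$ from the product $AY$, and then form a product $YD'Y^\top$ with $D'$ diagonal. Together with the terms involving $\hat\Gamma$, this costs $O(T(N,k))$.

For the scores, draw $O(\log(Nd))$ independent standard Gaussian elements $A_j$ of the space of symmetric matrices, and set
$$\tau_i=\frac32\cdot\frac{\sum_j\langle\hat V_i,\mathcal M_v^\ell A_j\rangle^2}{\sum_j\|\mathcal M_v^\ell A_j\|_F^2}.$$
The summands in the numerator and denominator have means $\langle\hat V_i,\mathcal M_v^{2\ell}\hat V_i\rangle$ and $\operatorname{tr}\mathcal M_v^{2\ell}$. By chi-squared concentration, all these sums are within $10\%$ of their means with probability $1-(Nd)^{-2}$, and then the scores are valid. Finding $t$ takes one sort. The total time is $\tilde O(T(N,k))$. ∎

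## 6 Limits of Further Improvement

We first comment on the running time. Consider an instance in dimension $k_0$ with $N=\Omega(k_0^2/\epsilon^2)$ samples, and pad it with zero coordinates to dimension $d$. On this input, the guarantee of Theorem 1.2 is $O(\epsilon L)\|\Sigma\|_2$. So when the term $T(N,k_0)$ dominates, improving it requires finding good weights faster in the very regime studied in [CDGW19].

The bound on the dimension is unconditional.

**Proof of Theorem 1.4.** Adding rows to $S$ only helps the algorithm, and the claim is vacuous when $d/k$ is bounded. So we may assume that $k$ and $d/k$ exceed a large constant, and that $S$ has orthonormal rows.

*The instance.* Let $r=\min(k^2,\lfloor d/2\rfloor)$, $c_0=10^{-3}$, and $\alpha=c_0\sqrt r/k\le c_0$. Let $\Pi$ be the projection onto a uniformly random $r$-dimensional subspace. Define
$$W=\alpha\Big(\frac dr\Pi-I\Big),\qquad \beta=\|W\|_F=\alpha\sqrt{d(d-r)/r}\in\Big[\frac{c_0d}{2k},\frac{c_0d}{k}\Big].$$
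Then $\operatorname{tr}W=0$, $I+W\succ0$, and $\|I+W\|_2\le1+2\beta/\sqrt r$.

Each index is put in $B$ independently with probability $\epsilon/2$, and these samples are replaced by independent draws from $\mathcal N(0,I+W)$. We analyze this process. The adversary follows it whenever $|B|\le m$, which has probability at least $0.95$.

*The outliers keep their weight.* The orthogonal group acts irreducibly on traceless symmetric matrices, so the second moment of $W$ is a multiple of the identity on that space. For every fixed $S$ this gives
$$\mathbb E\|SWS^\top\|_F^2\le\frac{k(k+1)}{d(d+1)-2}\,\beta^2\le2c_0^2.$$
Let $f_0$ and $f_1$ be the densities of $\mathcal N(0,I_k)$ and $\mathcal N(0,I_k+SWS^\top)$. By [DMR18, Theorem 1.1], their total variation distance $\delta$ is at most $\frac32\|SWS^\top\|_F$. Hence $\mathbb E\delta\le2.2c_0$.

Call $i$ *ambiguous* if $f_1(SX_i)\ge f_0(SX_i)/2$. Under either density, this fails with probability at most $2\delta$. By Markov's inequality, at least $0.9N$ indices are ambiguous with probability at least $0.95$. Also, every $w\in\Delta_{N,2\epsilon}$ has at least $0.9N$ coordinates of size at least $1/(2N)$. So at least $0.8N$ indices have both properties.

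Condition on $S$, $W$, all the sketches, and the algorithm's coins. This fixes $w$. The events $i\in B$ remain independent, and by Bayes' rule each ambiguous index lies in $B$ with probability at least $\epsilon/4$. Since $m\ge C$, with probability at least $0.95$ at least $m/10$ of the $0.8N$ indices above lie in $B$. In that case $w(B)\ge\epsilon/20$.

*The outliers move the covariance.* Let $\zeta_i=X_i^\top WX_i/\beta$. Since $\operatorname{tr}W=0$, we have $\|\Sigma_w-I\|_F\ge\sum_iw_i\zeta_i$.

For $i\in B$, the variable $\zeta_i$ has mean $\beta$ and standard deviation at most $\sqrt2(1+2\beta/\sqrt r)$. Apply Markov's inequality to $\frac2N\sum_{i\in B}|\zeta_i-\beta|$. With probability at least $0.95$,
$$\sum_{i\in B}w_i\zeta_i\ge\beta\,w(B)-30\epsilon-60\epsilon\beta/\sqrt r.$$
Since $r$ is large, this is at least $\epsilon\beta/40-30\epsilon$ when $w(B)\ge\epsilon/20$.

For the good samples, let $\zeta_i^\star=X_i^{\star\top}WX_i^\star/\beta$ and $u_i=1/N-(1-2\epsilon)w_i\mathbf 1[i\in G]$. Then $u\in[0,1/N]^N$, and $\|u\|_1\le3\epsilon$ when $|B|\le m$. So for any $t>0$,
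$$(1-2\epsilon)\sum_{i\in G}w_i\zeta_i\ge\frac1N\sum_i\zeta_i^\star-3\epsilon t-\frac1N\sum_i\max(\zeta_i^\star-t,0).$$
Given $W$, the $\zeta_i^\star$ are independent, centered and $O(1)$-subexponential. For a suitable $t=O(L)$, the last term has expectation at most $\epsilon$. By the inequalities of Chebyshev and Markov, the right side is at least $-O(\epsilon L+1/\sqrt N)$ with probability at least $0.9$.

The failure probabilities sum to at most $0.3$. Adding the two contributions and using $\beta\ge c_0d/(2k)$ proves the theorem. ∎

## Appendix A: Proofs of the Concentration Lemmas

**Proof of Lemma 2.2.** Let $M$ be a $d\times j$ standard Gaussian matrix and let $f(M)=\|\Sigma^{1/2}(MM^\top-jI)\Sigma^{1/2}\|_F$. Then $\mathbb Ef^2\le2j(\operatorname{tr}\Sigma)^2$, and $\|\nabla f\|_F\le2\|\Sigma\|_2^{1/2}\|\Sigma^{1/2}M\|_2$ almost everywhere.

Let $t\ge2$. By Chevet's inequality and Gaussian concentration, $\|\Sigma^{1/2}M\|_2$ has $L^t$ norm $O\big(\sqrt{\operatorname{tr}\Sigma}+\sqrt{(j+t)\|\Sigma\|_2}\big)$. The Maurey–Pisier inequality [Pis86] bounds the $L^t$ norm of $f-\mathbb Ef$ by $O(\sqrt t)$ times that of $\|\nabla f\|_F$. By Markov's inequality, with probability at least $1-e^{-t}$,
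$$f=O\big(\sqrt j\operatorname{tr}\Sigma+(\sqrt{jt}+t)\|\Sigma\|_2\big).$$
The first claim is the case $j=N$, $t=\log N$. For the second, there are $e^{O(mL)}$ sets $F$, and $mL\ge\log N$. Take $j=|F|$, let $t$ be a large constant times $mL$, and apply a union bound. ∎

**Proof of Lemma 2.3.** We use Theorems 1 and 2 of [ALPT11], in the following form. Let $x_1,\dots,x_N\in\mathbb R^n$ be independent, with $n\le N$. Suppose that $\langle x_i,a\rangle$ has subexponential norm $O(1)$ for every unit $a$, and that $\max_i\|x_i\|_2=O(\sqrt n)$ with probability at least $1-e^{-\sqrt n}$. Then with probability $1-O(e^{-\Omega(\sqrt n)})$, for all unit $a$ and all nonempty $F\subseteq[N]$,
$$\Big|\frac1N\sum_i\big(\langle x_i,a\rangle^2-\mathbb E\langle x_i,a\rangle^2\big)\Big|=O\Big(\sqrt{\frac nN}\Big),\qquad \sum_{i\in F}\langle x_i,a\rangle^2=O\Big(|F|\log^2\frac{2N}{|F|}+n\Big).$$

Write the clean samples as $\Gamma^{1/2}g_i$ with $g_i\sim\mathcal N(0,I_{2k})$. Take $x_i=g_ig_i^\top-I$, in dimension $n=k(2k+1)\le N$. The first hypothesis holds because $\langle x_i,a\rangle$ is a centered Gaussian quadratic form of variance $2$. The second follows from chi-squared tail bounds, since $k\ge\log N$.

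Let $V_i^\star=\Gamma^{1/2}x_i\Gamma^{1/2}$. For a unit matrix $A$, we have $\langle V_i^\star,A\rangle=\langle x_i,\Gamma^{1/2}A\Gamma^{1/2}\rangle$ and $\|\Gamma^{1/2}A\Gamma^{1/2}\|_F\le\sigma$. Therefore, for all $F$ with $|F|\le2m$,
$$\Big|\frac1N\sum_i\langle V_i^\star,A\rangle^2-2\operatorname{tr}(A\Gamma A\Gamma)\Big|=O(\lambda\sigma^2),\qquad \frac1N\sum_{i\in F}\langle V_i^\star,A\rangle^2=O(\lambda\sigma^2).$$
This proves (c), and together with (2) it proves (b).

For (a), Lemma 2.2 in dimension $2k$ gives $\|\frac1N\sum_iV_i^\star\|_F=O(\lambda\sigma)$. By Cauchy–Schwarz and the second bound above, $\|\sum_iu_iV_i^\star\|_F=O(\sqrt{\epsilon\lambda}\,\sigma)=O(\lambda\sigma)$. Applying (2) completes the proof. ∎
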